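# A Short Proof of the Central Limit Theorems for Particle Filtering With Discrete Observations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $(X_n,Y_n)_{n\ge0}$ be a Markov chain, not necessarily homogeneous. The signal $X$ lives in an arbitrary measurable space $(E,\mathcal E)$ and the observation $Y$ lives in $\mathbb R^q$. The observed values $y_0,y_1,\dots$ are fixed once and for all, and the objects of interest are the predictor and the filter:

$$\eta_n=\mathcal L\mathrm{aw}(X_n\mid Y_p=y_p,\ p<n),\qquad \widehat\eta_n=\mathcal L\mathrm{aw}(X_n\mid Y_p=y_p,\ p\le n).$$

In (Del Moral and Jacod 2001), in short **DJ**, these measures are approximated by an interacting particle system (**IPS**) of size $N$, in two situations. In both, $X$ is Markov with initial law $\eta_0$ and transitions $Q_n$.

- **Case A**: Given the signal, the observations are independent, and $Y_n$ has a bounded and strictly positive density $\bar g_n(X_n,\cdot)$. The particles are weighted by their likelihood.

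- **Case B**: The initial law and the transitions of $(X,Y)$ are
$$\eta_0(dx)\,\bar G_0(x,y)\,dy,\qquad Q_n(x,dx')\,\bar G_n(x,y;x',y')\,dy',\tag{1.1}$$
where each $\bar G_n$ is bounded and is a probability density in its last argument. Each particle simulates an observation, and is weighted according to how close this falls to the true one.

In Subcases A1 and B1 the model is simulated exactly. In Subcases A2 and B2 it is replaced by an approximation whose order $m$ grows with $N$.

The main result of DJ, their Theorem 4.7, concerns Subcase B2. It assumes smoothness in the observation variable and a first order expansion of the approximate model in $1/m$. For fixed $n$ and a bounded test function, it states that the errors multiplied by $N^{2/(4+q)}$ have Gaussian limits, with explicit means and variances. Their Theorem 4.3 is the special case B1, and their Theorems 3.2 and 3.5 are the analogues for A1 and A2, with rate $\sqrt N$.

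We prove all four theorems by a single induction. The assumptions are those of DJ, including one which their formula for the predictor in Subcase B2 uses tacitly. We show in Section 5 that it cannot be dropped, and we correct two misprints there.

The argument is the following. Given the past, the particles of one generation are i.i.d. The characteristic function of a sum over this generation is therefore exactly

$$\mathbb E\Big(\big(1+z_N/N\big)^N\Big),\tag{1.2}$$

where $z_N$ is an integral against the preceding generation. We do not centre the summands at their conditional mean. Then $z_N$ stays random in the limit, but the induction hypothesis shows that it converges *in law* to some $z$, and this suffices for (1.2) to tend to $\mathbb E(e^z)$. The inherited error, the bias and the new sampling noise appear as three terms of one Taylor expansion of $z_N$. The only limit theorems needed are Lévy's continuity theorem and the elementary properties of convergence in law, such as Slutsky's lemma.

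Section 2 fixes the notation and Section 3 contains the induction. Its hypothesis bears on the weight of a single particle, and is checked for Case A in Section 4 and for Case B in Section 5. Section 6 comments on diffusions.

Let us now compare with earlier proofs. For Subcase A1 the theorem goes back to (Del Moral and Guionnet 1999) and (Del Moral and Miclo 2000), and DJ approach it through a martingale attached to the unnormalized measures. For the other subcases they introduce perturbed filtering problems, expand the solutions of these over the whole time horizon (their Propositions 3.3, 4.2 and 4.6), and study the fluctuations around these moving targets. For the last step in Subcase B1 they refer to (Del Moral and Jacod 1999). Neither the martingale nor the perturbed filters occur below. We do keep their one-step kernel computation (their Lemmas 4.1 and 4.5), which is reproved in Section 5.

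The simplest earlier proofs known to us are the inductions of (Chopin 2004), (Künsch 2005) and (Douc and Moulines 2008). They split the error into its conditional mean and a centred part, prove a conditional central limit theorem for the latter with the help of a separate consistency theorem, and then recombine the two parts. Künsch's proof, which also works with the characteristic function of a conditionally i.i.d. generation, is the closest to ours. We borrow from these papers the induction on time and the treatment of the denominator, and our conditions (3.3) and (3.4) resemble conditions of Douc and Moulines. The splitting, the conditional limit theorem and the separate consistency theorem are all avoided here. For Subcase A1 alone this is a modest saving. The larger one is that the same lines also cover A2, B1 and B2, whereas the filtering theorems just cited have centred limits and kernels which do not depend on $N$.

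Mixtures of $N$-th powers of characteristic functions are a classical tool for exchangeable variables: see (Blum, Chernoff, Rosenblatt and Teicher 1958). Central limit theorems with random weights are in (Fearnhead, Papaspiliopoulos and Roberts 2008) and, with a bias which does not vary with $N$, in (Gloaguen, Le Corff and Olsson 2019). We do not consider non-asymptotic bounds, for which see (Del Moral and Gerber 2026).

## 2 Nonlinear filtering: notation

**1)** We denote by $\mathcal B$ the space of bounded measurable real functions on $E$, with the supremum norm $\|\cdot\|$. Kernels act on functions to their right and on measures to their left.

Time $0$ will be handled like any other time. To this end put $Q_0(x,\cdot)=\eta_0$ and $\bar G_0(x,y;x',y')=\bar G_0(x',y')$, and let $\widehat\gamma_{-1}=\widehat\eta_{-1}$ be any fixed probability on $E$. For $p\ge0$ and $f\in\mathcal B$ set

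$$\widetilde L_pf(x,y)=\int Q_p(x,dx')f(x')\bar G_p(x,y_{p-1};x',y),\qquad \widehat L_pf(x)=\widetilde L_pf(x,y_p).\tag{2.1}$$

In Case A this gives $\widehat L_pf=Q_p(g_pf)$, where $g_p=\bar g_p(\cdot,y_p)$. By Bayes' rule,

$$\gamma_p=\widehat\gamma_{p-1}Q_p,\qquad \widehat\gamma_p=\widehat\gamma_{p-1}\widehat L_p,\qquad \eta_p=\frac{\gamma_p}{\gamma_p(1)},\qquad \widehat\eta_p=\frac{\widehat\gamma_p}{\widehat\gamma_p(1)}.\tag{2.2}$$

Note that $\gamma_p(1)=\widehat\gamma_{p-1}(1)$. As in DJ, a statement about $\eta_n$ or $\widehat\eta_n$ presupposes that its denominator in (2.2) is positive. All earlier denominators are then positive too.

**2)** Let $\widehat L_{p,n}=\widehat L_{p+1}\cdots\widehat L_n$, with $\widehat L_{n,n}=Id$. For given $n$ and $f\in\mathcal B$, the limits for the filter will be expressed through the functions

$$\widehat f_p=\frac{\widehat L_{p,n}(f-\widehat\eta_nf)}{\widehat\gamma_n(1)},\qquad 0\le p\le n,\tag{2.3}$$

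and the limits for the predictor through

$$f_n=\frac{f-\eta_nf}{\gamma_n(1)},\qquad f_p=\widehat L_{p,n-1}Q_nf_n,\qquad 0\le p<n.\tag{2.4}$$

## 3 A weighted particle system

**1)** Take a probability $\pi_{-1}$ on $E$ and nonnegative kernels $K_0,\dots,K_n$ with each $K_p1$ bounded. Define recursively

$$c_p=\pi_{p-1}K_p1,\qquad \pi_p=\frac{\pi_{p-1}K_p}{c_p},$$

where each $c_p$ is assumed positive.

For each $N$ and $p$, suppose we have a transition probability from $E$ into $E\times(0,\infty)$. It describes the position $\xi$ and the weight $w$ of a particle born at time $p$ from a parent located at $x$. We write $\mathbf E_x$ for the corresponding expectation, leaving $N$ and $p$ understood.

The IPS starts from $\pi^N_{-1}=\pi_{-1}$. Let $\mathcal F_{p-1}$ be the $\sigma$-field generated by the generations before $p$. Given $\mathcal F_{p-1}$, the pairs $(\xi^j_p,w^j_p)_{1\le j\le N}$ are independent, and each is born from a parent drawn according to $\pi^N_{p-1}$. Then

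$$\pi^N_p=\frac{\sum_{j=1}^Nw^j_p\,\delta_{\xi^j_p}}{\sum_{j=1}^Nw^j_p}.\tag{3.1}$$

The expectation for this system is denoted by $\mathbb E$.

**Assumption M:** There are deterministic sequences $r=r_N\to\infty$ and $\varepsilon_N\to0$, and linear maps $B_p,S_p$ from $\mathcal B$ into itself, such that for each $p\le n$ and each $f\in\mathcal B$, uniformly in $x$,

$$r\,\mathbf E_x\big(wf(\xi)\big)=rK_pf(x)+B_pf(x)+o(1),\tag{3.2}$$

$$\frac{r^2}N\,\mathbf E_x\big(w^2f(\xi)\big)=S_pf(x)+o(1),\tag{3.3}$$

$$\frac rN\,w\le\varepsilon_N\quad\text{a.s.}\tag{3.4}$$

**Theorem 3.1** *Assume M. Let $f\in\mathcal B$, and put*

$$h_p=\frac{K_{p+1}\cdots K_n(f-\pi_nf)}{c_p\cdots c_n},\qquad 0\le p\le n.$$

*Then $r(\pi^N_nf-\pi_nf)$ has a Gaussian limit in law, possibly degenerate, whose mean and variance are*

$$\sum_{p=0}^n\pi_{p-1}B_ph_p\qquad\text{and}\qquad\sum_{p=0}^n\pi_{p-1}S_p(h_p^2).\tag{3.5}$$

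**Proof:** We argue by induction, starting at $n=-1$, where the error and both sums vanish. Suppose that the result holds at time $n-1$ for every function in $\mathcal B$. Write $h=h_n$, so that

$$r(\pi^N_nf-\pi_nf)=\frac{c_n}{D_N}\,T_N,\qquad D_N=\frac1N\sum_{j=1}^Nw^j_n,\qquad T_N=\frac rN\sum_{j=1}^Nw^j_nh(\xi^j_n).$$

The induction hypothesis gives two facts.

(i) Since $r\to\infty$, we have $\pi^N_{n-1}\varphi\to\pi_{n-1}\varphi$ in probability for every $\varphi\in\mathcal B$.

(ii) Since $\pi_{n-1}K_nh=0$, the variables $r\,\pi^N_{n-1}K_nh$ converge in law to a Gaussian variable $Z$. The functions attached to $K_nh$ at time $n-1$ are precisely $h_0,\dots,h_{n-1}$, so the mean and variance of $Z$ are the sums (3.5) without their last terms.

Given $\mathcal F_{n-1}$, the variable $D_N$ has mean $\pi^N_{n-1}K_n1+O(r^{-1})$ by (3.2) and variance $O(r^{-2})$ by (3.3), with deterministic bounds. Hence $D_N\to c_n$ in probability by (i), and it remains to find the limit of $T_N$.

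Fix $t\in\mathbb R$ and let $U=rwh(\xi)/N$. By (3.4),

$$\Big|e^{itU}-1-itU+\frac{t^2}2U^2\Big|\le|t|^3\|h\|\,\varepsilon_N\,U^2.$$

So (3.2) and (3.3) give, uniformly in $x$,

$$N\,\mathbf E_x\big(e^{itU}-1\big)=it\,rK_nh(x)+it\,B_nh(x)-\frac{t^2}2S_n(h^2)(x)+o(1).\tag{3.6}$$

Let $z_N$ be the integral of the left side against $\pi^N_{n-1}(dx)$. Apply (ii) to the first term on the right and (i) to the next two. We see that $z_N$ converges in law to

$$z=itZ+it\,\pi_{n-1}B_nh-\frac{t^2}2\,\pi_{n-1}S_n(h^2).$$

The summands of $T_N$ are conditionally i.i.d., so

$$\mathbb E\big(e^{itT_N}\mid\mathcal F_{n-1}\big)=(1+z_N/N)^N.\tag{3.7}$$

The sequence $(z_N)$ is tight, and $(1+a/N)^N\to e^a$ uniformly on compact subsets of $\mathbb C$. Hence the variables (3.7) converge in law to $e^z$. They have modulus at most $1$, so their expectations converge as well:

$$\mathbb E\big(e^{itT_N}\big)\ \to\ \mathbb E\big(e^{itZ}\big)\exp\Big(it\,\pi_{n-1}B_nh-\frac{t^2}2\,\pi_{n-1}S_n(h^2)\Big).$$

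This is the Gaussian characteristic function with parameters (3.5). Lévy's theorem and Slutsky's lemma complete the proof. ∎

**2)** We use this theorem in two ways, always with $\pi_{-1}=\widehat\eta_{-1}$.

*The filter.* Take $K_p=\widehat L_p$ for all $p\le n$. Then $\pi_p=\widehat\eta_p$ and $c_0\cdots c_p=\widehat\gamma_p(1)$, whence $h_p=\gamma_p(1)\widehat f_p$. The measure (3.1) is the particle filter, which we denote by $\widehat\eta^N_p$.

*The predictor.* Run the same IPS, but replace the weights of generation $n$ by $1$ and the kernel $K_n$ by $Q_n$. Then $\pi_n=\eta_n$ and $h_p=\gamma_p(1)f_p$, and $\pi^N_n$ is the particle predictor $\eta^N_n=\frac1N\sum_j\delta_{\xi^j_n}$.

Let $\varphi_p=\widehat f_p$ for the filter and $\varphi_p=f_p$ for the predictor. Since $\gamma_p(1)\pi_{p-1}=\widehat\gamma_{p-1}$ in both situations, the mean and variance (3.5) become

$$\sum_{p=0}^n\widehat\gamma_{p-1}B_p\varphi_p\qquad\text{and}\qquad\sum_{p=0}^n\gamma_p(1)\,\widehat\gamma_{p-1}S_p(\varphi_p^2).\tag{3.8}$$

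## 4 The particle system in Case A

**1)** In Subcase A2 the data $\eta_0,Q_p,g_p$ are replaced by a probability $\eta_0^{(m)}$, transition probabilities $Q_p^{(m)}$ and strictly positive functions $g_p^{(m)}$. We keep the names which DJ give to the assumptions. The constants $C$ may depend on $p$.

**Assumption HE:** For some finite signed measure $\eta_0'$,
$$\|m(\eta_0^{(m)}-\eta_0)-\eta_0'\|_{\rm tv}\le C/m.$$

**Assumption HQ:** For each $p\ge1$ and some finite signed kernel $Q_p'$,
$$\sup_x\big\|m(Q_p^{(m)}-Q_p)(x,\cdot)-Q_p'(x,\cdot)\big\|_{\rm tv}\le C/m.$$

**Assumption HG:** For each $p\ge0$ and some $g_p'\in\mathcal B$,
$$\|m(g_p^{(m)}-g_p)-g_p'\|\le C/m.$$

Put $Q_0^{(m)}(x,\cdot)=\eta_0^{(m)}$ and $Q_0'(x,\cdot)=\eta_0'$, so that HE is HQ at time $0$. Taking one value of $m$ shows that $\|Q_p'(x,\cdot)\|_{\rm tv}$ is bounded in $x$. Subcase A1 is the situation where the approximations are exact and all primed quantities vanish.

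**2)** The IPS uses $m=[\sqrt N]$. A parent at $x$ produces at time $p$ a particle with position $\xi\sim Q_p^{(m)}(x,\cdot)$ and weight $w=g_p^{(m)}(\xi)$. The drawing of the parent is the selection step of DJ, and the drawing of $\xi$ is their mutation step.

**Theorem 4.1** *In Case A, assume HE, HQ and HG, and let $f\in\mathcal B$.*

a) *The variables $\sqrt N(\widehat\eta^N_nf-\widehat\eta_nf)$ have a Gaussian limit in law, with mean and variance*

$$\sum_{p=0}^n\Big(\widehat\gamma_{p-1}Q_p'(g_p\widehat f_p)+\gamma_p(g_p'\widehat f_p)\Big)\qquad\text{and}\qquad\sum_{p=0}^n\gamma_p(1)^2\,\eta_p\big((g_p\widehat f_p)^2\big).\tag{4.1}$$

b) *The same holds for $\sqrt N(\eta^N_nf-\eta_nf)$, with $f_p$ in place of $\widehat f_p$ and with $(1,0)$ in place of $(g_n,g_n')$.*

*In Subcase A1 both limits are centred.*

**Proof:** Take $r=\sqrt N$, so that $r/m\to1$. The weights are bounded uniformly in $N$, which gives (3.4). We have $\mathbf E_x(w^kf(\xi))=Q_p^{(m)}\big((g_p^{(m)})^kf\big)(x)$. Multiplying out the expansions of $Q_p^{(m)}$ and $g_p^{(m)}$ gives (3.2) and (3.3), with

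$$B_pf=Q_p'(g_pf)+Q_p(g_p'f),\qquad S_pf=Q_p(g_p^2f).$$

The computation applies equally when the last weight is $1$. Now use Theorem 3.1 in the form (3.8). ∎

These are Theorems 3.2 and 3.5 of DJ. Substituting (2.3) and (2.4) in the variances gives their formulae (3.21) and (3.18). Their (3.19) follows because (b), applied to $g_n(f-\widehat\eta_nf)/\eta_n(g_n)$, has the variance found in (a). The means are their (3.24): in both texts one sums the terms obtained by priming a single factor of the product $\eta_0\,g_0\,Q_1\,g_1\cdots$.

## 5 The particle system in Case B

**1)** In Subcase B2 the model is replaced by another one of the form (1.1), with data $\eta_0^{(m)},Q_p^{(m)},\bar G_p^{(m)}$. Let $\widetilde L_p^{(m)}$ be attached to these data by (2.1). Besides HE, the assumptions of DJ are as follows.

**Assumption R:** The following functions are three times differentiable in $y$, and their derivatives of orders $1$ to $3$ are bounded in $(x,y)$:

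a) the function $\bar G_0(x,y)$;

b) the function $\widetilde L_pf(x,y)$, for each $p\ge1$ and each $f\in\mathcal B$.

**Assumption HG$_0$:** For some bounded measurable $\bar G_0^{\#}$, with the functions $\bar G_0^{\#}(x,\cdot)$ equicontinuous,
$$\sup_{x,y}\big|m(\bar G_0^{(m)}-\bar G_0)(x,y)-\bar G_0^{\#}(x,y)\big|\le C/m.$$

**Assumption HP:** For each $p\ge1$ and some finite signed kernel $\widetilde L_p^{\#}$ from $E\times\mathbb R^q$ into $E$,
$$\sup_{x,y}\big\|m(\widetilde L_p^{(m)}-\widetilde L_p)(x,y;\cdot)-\widetilde L_p^{\#}(x,y;\cdot)\big\|_{\rm tv}\le C/m.$$
Moreover, for each $f\in\mathcal B$ the functions $\widetilde L_p^{\#}f(x,\cdot)$, $x\in E$, are equicontinuous.

For time $0$ we define

$$\widetilde L_0^{\#}f(x,y)=\eta_0'\big(f\,\bar G_0(\cdot,y)\big)+\eta_0\big(f\,\bar G_0^{\#}(\cdot,y)\big).$$

In Subcase B1 only R is a restriction: HE, HG$_0$, HP and HQ hold with $\eta_0'$, $\bar G_0^{\#}$, $\widetilde L_p^{\#}$ and $Q_p'$ all equal to zero.

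**2)** Choose a bounded and strictly positive probability density $\theta$ on $\mathbb R^q$, with mean zero and finite third absolute moment. Put $u=\int\theta(v)^2dv$ and

$$\alpha=N^{-\frac1{4+q}},\qquad r=\alpha^{-2}=N^{\frac2{4+q}},\qquad m=[r].\tag{5.1}$$

Observe that $r^2/N=\alpha^q$ and $r/m\to1$. A parent at $x$ produces at time $p$ a position $\xi$, a simulated observation $\zeta$ and a weight $w$, according to

$$(\xi,\zeta)\sim Q_p^{(m)}(x,dx')\,\bar G_p^{(m)}(x,y_{p-1};x',y')\,dy',\qquad w=\alpha^{-q}\,\theta\Big(\frac{\zeta-y_p}\alpha\Big).\tag{5.2}$$

This is the IPS of DJ, since their mutation step ignores the simulated observation of the parent. Finally, set

$$\widehat L_p'f(x)=\frac12\sum_{k,\ell=1}^q\frac{\partial^2\widetilde L_pf}{\partial y^k\partial y^\ell}(x,y_p)\int v^kv^\ell\theta(v)\,dv\ +\ \widetilde L_p^{\#}f(x,y_p).\tag{5.3}$$

**Theorem 5.1** *In Case B, assume R, HE, HG$_0$ and HP. Run the IPS defined by (5.1) and (5.2), and let $f\in\mathcal B$.*

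a) *The variables $N^{\frac2{4+q}}(\widehat\eta^N_nf-\widehat\eta_nf)$ have a Gaussian limit in law, with mean and variance*

$$\sum_{p=0}^n\widehat\gamma_{p-1}\widehat L_p'\widehat f_p\qquad\text{and}\qquad u\sum_{p=0}^n\gamma_p(1)\gamma_{p+1}(1)\,\widehat\eta_p\big(\widehat f_p^{\,2}\big).\tag{5.4}$$

b) *If $n\ge1$, let HQ hold at time $n$, so that $Q_n'$ is defined. The variables $N^{\frac2{4+q}}(\eta^N_nf-\eta_nf)$ have a Gaussian limit in law, with mean and variance*

$$\sum_{p=0}^{n-1}\widehat\gamma_{p-1}\widehat L_p'f_p+\widehat\gamma_{n-1}Q_n'f_n\qquad\text{and}\qquad u\sum_{p=0}^{n-1}\gamma_p(1)\gamma_{p+1}(1)\,\widehat\eta_p\big(f_p^2\big).\tag{5.5}$$

**Proof:** a) We check M. Condition (3.4) holds because $rw/N\le\|\theta\|/r$.

Fix $p\ge0$ and any $f\in\mathcal B$, and write $F,F^{(m)},F^{\#}$ for $\widetilde L_pf,\widetilde L_p^{(m)}f,\widetilde L_p^{\#}f$. These functions have three properties:

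- $F$ has bounded derivatives in $y$ up to order $3$;
- $F^{(m)}=F+F^{\#}/m+O(m^{-2})$, uniformly in $(x,y)$;
- $F^{\#}$ is bounded, and $\omega(\delta)=\sup_{x,\,|v|\le\delta}|F^{\#}(x,y_p+v)-F^{\#}(x,y_p)|$ tends to $0$ with $\delta$.

For $p\ge1$ these come from R-b and HP, the function $F^{\#}$ being bounded because $F$ and $F^{(m)}$ are. For $p=0$ nothing depends on $x$. The first property then follows from R-a by differentiating under the integral, the second by multiplying the expansions in HE and HG$_0$, and the third by dominated convergence.

The change of variable $y'=y_p+\alpha v$ in (5.2) gives

$$\mathbf E_x\big(w^kf(\xi)\big)=\alpha^{(1-k)q}\int\theta(v)^k\,F^{(m)}(x,y_p+\alpha v)\,dv,\qquad k=1,2.\tag{5.6}$$

Take $k=1$, insert the expansion of $F^{(m)}$, and apply Taylor's formula to $F(x,\cdot)$ at $y_p$. The linear term integrates to zero, and the remainder after the quadratic term is $O(\alpha^3|v|^3)$. Since $r\alpha^2=1$ and $r/m\to1$, we obtain, uniformly in $x$,

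$$r\,\mathbf E_x\big(wf(\xi)\big)=r\widehat L_pf(x)+\widehat L_p'f(x)+O\Big(\int\theta(v)\,\omega(\alpha|v|)\,dv\Big)+o(1).$$

The integral tends to $0$ by dominated convergence. Thus (3.2) holds with $B_p=\widehat L_p'$.

For $k=2$ we only need $F^{(m)}(x,y_p+\alpha v)=\widehat L_pf(x)+O(\alpha|v|+1/m)$. Since $r^2/N=\alpha^q$ and $\int|v|\theta(v)^2dv<\infty$, formula (5.6) gives (3.3) with $S_p=u\widehat L_p$.

Theorem 3.1 now applies. As $\widehat\gamma_{p-1}\widehat L_p=\gamma_{p+1}(1)\widehat\eta_p$, the expressions (3.8) are those in (5.4).

b) Only generation $n$ changes. There $w=1$, so $\mathbf E_x(w^kf(\xi))=Q_n^{(m)}f(x)$. By HQ, or by HE if $n=0$, we have (3.2) with $B_n=Q_n'$. Since $r^2/N\to0$, we have (3.3) with $S_n=0$, and also (3.4). Then (3.8) becomes (5.5). ∎

**3)** Theorem 5.1 is Theorem 4.7 of DJ, and in Subcase B1 it is their Theorem 4.3. To compare the formulae, observe that their measures $\widehat\gamma_n'$ and $\gamma_n'$ are, in our notation,

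$$\widehat\gamma_n'=\sum_{p=0}^n\widehat\gamma_{p-1}\widehat L_p'\widehat L_{p,n},\qquad \gamma_n'=\widehat\gamma_{n-1}'Q_n+\widehat\gamma_{n-1}Q_n',$$

with $\widehat\gamma_{-1}'=0$. Our two means are therefore $\widehat\gamma_n'(f-\widehat\eta_nf)/\widehat\gamma_n(1)$ and $\gamma_n'(f-\eta_nf)/\gamma_n(1)$, which are their (4.38) and (4.37). Our variances are their (4.30) and (4.29).

Three points in their statement for the predictor call for comment.

- In their definition of $\gamma_{n+1}'$, the symbol $\eta_{n+1}'$ is a misprint for $\eta_0'$.
- Their sum (4.29) is printed with a term $p=n$, which involves the undefined kernel $\widehat L_{n,n-1}$. This term must be read as $0$, in accordance with $S_n=0$ above.
- Their mean contains $Q_n'$, which is defined only through HQ, although HQ is not listed in their theorem. The next remark shows that it cannot simply be omitted.

**Remark:** Let $E=\{-1,1\}$ and $q=1$. Let $\eta_0$ and all $Q_p(x,\cdot)$ be uniform, and let each $\bar G_p$ be the density $\rho(y')=c(1+y'^2)^{-2/3}$. Put $\rho_m=\frac12\min(\rho,m^{-2})$ and $a_m=\int\rho_m\le\frac12$. We have $\rho\ge m^{-2}$ on an interval whose length is of order $m^{3/2}$, so $ma_m\to\infty$. Approximate the model at time $1$ only, by

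$$Q_1^{(m)}(x,\{x'\})=\frac{1+x'a_m}2,\qquad \bar G_1^{(m)}(x,y;x',y')=\frac{\rho(y')+x'\rho_m(y')}{1+x'a_m}.$$

Then R, HE, HG$_0$ and HP hold, with $\widetilde L_p^{\#}=0$. However, the $\xi_1^j$ are i.i.d. with mean $a_m$. For $f(x)=x$, the variable $r(\eta_1^Nf-\eta_1f)$ thus has mean $ra_m\to\infty$ and variance at most $r^2/N\to0$, and it has no limit in law. ∎

## 6 Diffusions observed at integer times

Suppose that the model is a diffusion sampled at integer times, and that its transitions are approximated by the Euler scheme with step $1/m$. The initial law and, in Case A, the likelihoods are used exactly. DJ derive their Theorems 5.1 and 5.2 for this situation from density estimates which they take from (Bally and Talay 1996). We do not reprove those estimates. We only check that, when they hold, the theorems above apply.

**1)** In Case A, the estimate says that the Euler transition density differs from the true one by $\nu/m+R_m/m^2$, where $|\nu|+|R_m|\le Ce^{-C'|x-x'|^2}$. Integrating in $x'$ gives HQ, so Theorem 4.1 applies.

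**2)** In Case B, assume R-a. The estimates give the same expansion for the transition density of $(X,Y)$, with the bound $Ce^{-C'(|x-x'|^2+|y-y'|^2)}$ and with $\nu$ uniformly continuous. This bound also holds for the true and Euler densities and for their first three derivatives in $y'$.

Integrating in $x'$ gives R-b and HP. For the equicontinuity, use the uniform continuity of $\nu$ when $x'$ is in a large ball around $x$, and the Gaussian bound outside it. Integrating also in $y'$ gives HQ. Finally, for $p\ge1$ we have used the boundedness of $\bar G_p$ and $\bar G_p^{(m)}$ only to know that $\widetilde L_p1$ and $\widetilde L_p^{(m)}1$ are bounded, which here follows from the Gaussian bound. Hence Theorem 5.1 applies.
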